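\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{One Ballot, One Seat: A Short Proof of\\ Lee's Equilibrium Theorem for GreedyMonroe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional representation is a promise about voters' true preferences, which strategic voters need not reveal. Lee (2018) showed that, when the number of seats $k$ divides the number of voters $n$, a randomised GreedyMonroe rule has a pure Nash equilibrium satisfying proportional justified representation (PJR) for the true preferences. If every voter disapproves of at least $k$ candidates, this equilibrium survives a small cost of voting.

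We give a short, self-contained proof. A single exchange of two candidates' names replaces the original case analysis and its hypergeometric calculation, and treats deviation and abstention together. With one further count we show that, when $k$ divides $n$ and $n>k$, a costly voting equilibrium satisfying PJR exists for every preference profile, although it need not reproduce a sincere outcome.
\end{abstract}

\section{Introduction}

\begin{quote}
In a really equal democracy, every or any section would be represented, not disproportionately, but proportionately. -- John Stuart Mill, \emph{Considerations on Representative Government} (1861).
\end{quote}

A proportional voting rule gives each like-minded group of voters its share of the seats. The rule sees only ballots, however, and voters may gain by misreporting. For deterministic approval-based rules this is in general unavoidable~\cite{Peters}. One may still ask for an \emph{equilibrium} whose outcome is proportional for the preferences that voters really hold.

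Lee~\cite{Lee} constructed such an equilibrium for a randomised version of the GreedyMonroe rule, assuming that the number of seats $k$ divides the number of voters $n$. Blocs of exactly $n/k$ voters each vote for one candidate, everybody else abstains, and unclaimed seats are filled by lot. The difficulty is to show that no bloc member gains by deviating, since releasing her seat changes both the number of seats drawn by lot and the pool from which they are drawn. The original proof sorts deviations into cases, divides again according to how many unelected candidates the voter disapproves of, and compares hypergeometric probabilities of worst outcomes. A further worst-case comparison handles costly voting.

In this paper we show that none of these probabilities is needed. Whatever a bloc member reports, she affects one seat. Exchanging the name of its occupant with the name of her bloc's candidate turns the deviation lottery into the equilibrium lottery, and this exchange never hurts her.

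\paragraph{Contributions}
First, we prove Lee's existence theorem, in both its Nash and its costly voting forms \cite[Theorems 4.1 and 4.2]{Lee}, from the definitions (Theorem~\ref{thm:main}). The proof covers $n=k$, which Lee's statements allow but the original argument excludes. It also yields stochastic dominance, so the strong risk aversion assumed in~\cite{Lee} plays no role. Second, Lee's costly voting theorem requires every voter to disapprove of at least $k$ candidates. When $k$ divides $n$ and $n>k$, we remove this condition, at the price of no longer reproducing a sincere outcome (Theorem~\ref{thm:all}).

\paragraph{Outline}
Section~2 gives the model. Section~3 defines the rule and proves its guarantee for sincere voters. Section~4 contains the equilibrium proofs, and Section~5 concludes. An appendix settles two points in the wording of the original statements.

\subsection{Related literature}

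\noindent\textbf{Proportional representation in equilibrium:}
The model, the randomised rule, the bloc construction and the existence theorem are due to Lee~\cite{Lee}, whose proof is the only earlier one we know of. Lee's results on coalitional deviations and on the impossibility of full implementation are not revisited here. Costly, or lazy, voting under plurality is studied by Elkind et al.~\cite{EMOS}.

\medskip
\noindent\textbf{Proportionality under sincere voting:}
GreedyMonroe originates with Skowron, Faliszewski and Slinko~\cite{SFS}. S\'anchez-Fern\'andez et al.~\cite{PJR} introduced proportional justified representation and proved that GreedyMonroe satisfies it when $k$ divides $n$. Proposition~\ref{prop:pjr} is their counting argument, adapted to Lee's rule. The same count appears in terms of voter budgets in~\cite{PS}.

\medskip
\noindent\textbf{Comparing lotteries:}
Proving stochastic dominance by realising two lotteries on one probability space is the standard coupling method~\cite{Lindvall}. What we add is the particular coupling in Lemma~\ref{lem:swap}, and the choice of participating voters in Theorem~\ref{thm:all}.

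\section{The model and its equilibria}

\subsection{Model}

A set $N$ of $n$ voters elects a \emph{committee} of $k$ candidates from a finite set $C$, where $1\le k<|C|$. Voter $i$ truly approves of the set $A_i\subseteq C$ and values a committee $W$ at $u_i(W)=|W\cap A_i|$. She may report any ballot $\hat A_i\subseteq C$. She is \emph{sincere} if $\hat A_i=A_i$, and \emph{abstains} if $\hat A_i=\emptyset$. For $X\subseteq N$ write $A_X=\bigcup_{i\in X}A_i$.

\begin{assumption}[$k$ divides $n$]
Throughout, the \emph{quota} $q=n/k$ is a positive integer.
\end{assumption}

\begin{definition}[Proportional justified representation (PJR)]
For $1\le\ell\le k$, a group $X\subseteq N$ is \emph{$\ell$-cohesive} if $|X|\ge\ell q$ and $|\bigcap_{i\in X}A_i|\ge\ell$. A committee $W$ satisfies PJR if $|W\cap A_X|\ge\ell$ for every $\ell$ and every $\ell$-cohesive $X$. A lottery over committees satisfies PJR if every committee in its support does.
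\end{definition}

PJR thus always refers to true preferences. Voters compare lotteries by the \emph{upward-lexicographic} extension. Voter $i$ is indifferent between two lotteries under which $u_i$ has the same distribution. Otherwise she finds the smallest value of $u_i$ to which they give different probabilities, and strictly prefers the lottery that makes this value less likely.

\begin{observation}\label{obs}
Let $W$ and $W'$ be jointly distributed random committees with laws $L$ and $L'$. If always $u_i(W)\ge u_i(W')$, then $i$ weakly prefers $L$ to $L'$. If also $u_i(W)>u_i(W')$ with positive probability, her preference is strict.
\end{observation}

\begin{proof}
We have $\Pr[u_i(W)\le j]\le\Pr[u_i(W')\le j]$ for all $j$, strictly for some $j$ under the extra hypothesis. The first $j$ with strict inequality, if any, is the smallest value whose two probabilities differ, and it is less likely under $L$.
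\end{proof}

\subsection{Equilibria with a cost of voting}

\begin{definition}[Equilibria]
A ballot profile $\hat A$ is a \emph{pure Nash equilibrium} (PNE) if no voter can obtain a lottery she strictly prefers by changing her own ballot. It is a \emph{costly voting equilibrium} if, in addition, every voter who does not abstain would be strictly worse off by abstaining.
\end{definition}

Equivalently, a costly voting equilibrium is a PNE in which each voter abstains whenever abstaining is a best response.

\section{Proportional representation for sincere voters}

Lee's \emph{GreedyMonroe} rule has two stages.
\begin{enumerate}
\item While some unelected candidate appears on at least $q$ remaining ballots, elect such a candidate and remove $q$ of those ballots. Both choices are uniformly random.
\item Fill the remaining seats one at a time, drawing uniformly from the unelected candidates.
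\end{enumerate}
After $k$ elections no ballots remain, so the first stage needs no other stopping condition. Note that \emph{if $q$ voters report $\{b\}$, then the first stage elects $b$}, because nothing else can remove their ballots.

A \emph{run} is one possible execution of the first stage. It produces a set $S$ of winners and pairwise disjoint \emph{blocs} $N_c$, for $c\in S$, where $N_c$ consists of the $q$ voters whose ballots were removed on electing $c$. Given the run, the outcome is the uniform lottery over the committees containing $S$, which we denote by $U(S)$.

\begin{proposition}[cf.~\cite{PJR}]\label{prop:pjr}
If the members of an $\ell$-cohesive group $X$ are sincere, then the winners $S$ of every run satisfy $|S\cap A_X|\ge\ell$.
\end{proposition}

\begin{proof}
Suppose that $|S\cap A_X|<\ell$. Then some candidate approved by all of $X$ is not in $S$, and $X$ meets at most $\ell-1$ blocs. So at least $\ell q-(\ell-1)q=q$ remaining ballots list that candidate, and the first stage cannot have stopped.
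\end{proof}

\section{Proportional equilibria: Existence}

We use Lee's ballots. The \emph{bloc profile} of a run is given by
\[
\hat A_i=\{c\}\quad\text{if } i\in N_c,\qquad\qquad \hat A_i=\emptyset\quad\text{if $i$ is in no bloc.}
\]
On this profile the first stage elects exactly $S$, so the outcome is $U(S)$.

The intuition for the next lemma is that a bloc member cannot disturb the other blocs. All she can do is pass her own bloc's seat to another candidate, by her vote or by lot. The lot treats all candidates alike, so she may as well leave that seat with someone she approves of.

\begin{lemma}[Exchange]\label{lem:swap}
In the bloc profile of a run with winners $S$, let $i\in N_c$ with $c\in A_i$. Then $i$ has no profitable deviation. If she disapproves of some candidate outside $S$, then abstaining makes her strictly worse off.
\end{lemma}

\begin{proof}
Put $T=S\setminus\{c\}$. Let $i$ report any ballot, and let $W'$ be the resulting random committee. The first stage still elects all of $T$. There are at most $q|S|$ non-empty ballots, so it elects at most one other candidate. Call this candidate $d$; if there is none, let $d$ be the first candidate drawn in the second stage. (Possibly $d=c$.) The other seats are filled uniformly, so given $d$ the law of $W'$ is $U(T\cup\{d\})$.

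Obtain $W$ from $W'$ by exchanging the names $c$ and $d$:
\[
W=\begin{cases}
W' & \text{if } c\in W',\\
(W'\setminus\{d\})\cup\{c\} & \text{if } c\notin W'.
\end{cases}
\]
The exchange is a bijection from the committees containing $T\cup\{d\}$ to those containing $S$. Hence, whatever $d$ is, $W$ has law $U(S)$, the outcome without deviation. Since $c\in A_i$, we always have $u_i(W)\ge u_i(W')$, and Observation~\ref{obs} gives the first claim.

If $i$ abstains, the first stage elects only $T$, so $d$ is uniform on $C\setminus T$. Under the extra hypothesis, with positive probability $d\notin A_i$ and, as $k<|C|$, also $c\notin W'$. In that event $u_i(W)>u_i(W')$, which gives the second claim.
\end{proof}

Lee's theorem now follows.

\begin{theorem}[{Lee \cite[Theorems 4.1 and 4.2]{Lee}}]\label{thm:main}
Suppose that $k$ divides $n$. Fix any run of GreedyMonroe on the sincere ballots, and let $\hat A$ be its bloc profile.
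\begin{enumerate}
\item[(a)] We have $\hat A_i\subseteq A_i$ for all $i$. The outcome of $\hat A$ equals the sincere outcome given that run, and satisfies PJR.
\item[(b)] The profile $\hat A$ is a PNE.
\item[(c)] If every voter disapproves of at least $k$ candidates, then $\hat A$ is a costly voting equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be the set of winners of the run.

(a) The ballots in the run were sincere, so each bloc approves of its candidate. Both outcomes are $U(S)$, which satisfies PJR by Proposition~\ref{prop:pjr}.

(b) Lemma~\ref{lem:swap} covers the bloc members, so let $i$ be an abstainer. If $q\ge2$, she cannot change the outcome: the first stage still elects all of $S$, and any other candidate has at most one vote. If $q=1$, her sincere ballot remained when the run stopped. Hence $A_i\subseteq S$, and she has nothing to gain.

(c) A bloc member approves of a candidate in $S$, so she disapproves of at most $k-1$ candidates in $S$. She therefore disapproves of one outside $S$, and Lemma~\ref{lem:swap} applies.
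\end{proof}

\begin{remark}\label{rem:wording}
Part (a) makes two points of the original wording precise. First, agreement with sincere voting is conditional on a run, as it is in Lee's proof. Second, the inclusion in \cite[Theorem 4.2]{Lee} is printed as $A_i\subseteq\hat A_i$, whereas the proof there gives $\hat A_i\subseteq A_i$. The appendix shows that unconditional agreement and the printed inclusion are both false in general, so nothing has been lost.
\end{remark}

Without the condition in (c), a sincere outcome may not be supported by any costly voting equilibrium \cite[Theorem 4.3]{Lee}. Proportionality can nevertheless be kept. The idea is to call only on those cohesive groups that some committee would under-represent, since their members always have a reason to turn out.

\begin{theorem}\label{thm:all}
Suppose that $k$ divides $n$ and $n>k$. For every preference profile, GreedyMonroe has a costly voting equilibrium $\hat A$ whose outcome satisfies PJR and in which $\hat A_i\subseteq A_i$ for all $i$.
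\end{theorem}

\begin{proof}
Call a pair $(X,\ell)$ \emph{exposed} if $X$ is $\ell$-cohesive and $|C\setminus A_X|>k-\ell$. Take a run in which the members of $X$ are sincere for every exposed pair $(X,\ell)$, and all other voters abstain. Let $S$ be its set of winners and $\hat A$ its bloc profile. Each bloc approves of its candidate, so $\hat A_i\subseteq A_i$.

Let $X$ be $\ell$-cohesive. If $(X,\ell)$ is exposed, then $|S\cap A_X|\ge\ell$ by Proposition~\ref{prop:pjr}. If not, every committee contains at least $\ell$ members of $A_X$. So the outcome $U(S)$ satisfies PJR.

Since $q\ge2$, no abstainer can change the outcome. A bloc member $i$ belongs to $X$ for some exposed pair $(X,\ell)$. The blocs of the candidates in $S\setminus A_X$ are disjoint from $X$, so
\[
|S\setminus A_X|\;\le\;\frac{n-|X|}{q}\;\le\;k-\ell\;<\;|C\setminus A_X|.
\]
Thus some candidate lies outside both $S$ and $A_X\supseteq A_i$. By Lemma~\ref{lem:swap}, voter $i$ has no profitable deviation and is strictly worse off if she abstains.
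\end{proof}

\begin{remark}
The proofs need only that $q$ is a positive integer with $n\le kq$. They therefore also cover the variant in \cite[Remark 2]{Lee}, where $k$ need not divide $n$ and $q=\lceil n/k\rceil$ is used both in the rule and in a correspondingly weaker definition of PJR.
\end{remark}

\section{Conclusion and outlook}

Lee's equilibrium rests on two facts: a bloc member affects one seat, and the lot is symmetric in the candidates. Preferences over lotteries enter only through the property in Observation~\ref{obs}. Both theorems therefore hold equally for voters who maximise the expectation of any strictly increasing function of $u_i$, including risk-loving voters.

We leave open whether Theorem~\ref{thm:all} extends to $n=k$, where an abstainer can elect a candidate alone. Theorem~\ref{thm:main} has no such restriction.

\appendix
\section{Appendix}

\subsection{Examples for Remark~\ref{rem:wording}}

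Neither example is used in the proofs above.

\paragraph{Agreement with sincere voting must be conditional on a run.}
Let $n=4$, $k=2$, $C=\{a,b,c\}$, and
\[
A_1=\{a\},\qquad A_2=\{a,b\},\qquad A_3=A_4=\{b\}.
\]
Sincere voting gives $\{a,b\}$ with probability $5/6$ and $\{b,c\}$ with probability $1/6$. Suppose that ballots $\hat A_i\subseteq A_i$ give the same lottery. Since $a$ is more likely to win than $c$, some run elects $a$, using up the ballots of voters 1 and 2. After this run too, $b$ must be certain to win, so voters 3 and 4 report $\{b\}$. Voter 2 can then secure $\{a,b\}$ by reporting $\{a\}$. Hence $\hat A$ is not a PNE.

\paragraph{The inclusion cannot be reversed.}
Let $n=2$, $k=1$, $C=\{a,b\}$, $A_1=\{a\}$ and $A_2=\emptyset$. Each voter disapproves of at least $k$ candidates. In any costly voting equilibrium voter 2 abstains, being indifferent between all outcomes. Voter 1 cannot reach the quota alone, so she abstains too. Hence $A_1\not\subseteq\hat A_1$.

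\end{document}
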